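# INCREMENTAL AND TOTAL OPTIMIZATION OF SEPARABLE FUNCTIONALS BY AN EXCHANGE ARGUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\int_X e(x,q(x))\,\mu(dx)$ and $C(q)=\int_X c(x,q(x))\,\mu(dx)$, where $\mu$ is nonatomic, $e$ and $c$ are real-valued, and $c(x,\cdot)$ is increasing. Consider allocations $q_1\le q_2\le\cdots$ with $E(q_i)$ and $C(q_i)$ finite. Suppose that $q_1$ maximizes $E$ at its cost, and that each later $q_i$ maximizes $E$ at its cost among the allocations lying above $q_{i-1}$. It is shown that every $q_i$ then maximizes $E$ among all allocations of its cost, and that the same holds with an inequality constraint. Stone proved this in 1976 from a pointwise multiplier rule, assuming also Borel data on a Borel subset of a complete separable metric space and that each $C(q_i)$ is interior to the range of $C$. The present proof interchanges two allocations on one measurable set. It needs none of these further assumptions, and its only tool is the intermediate value property of a nonatomic measure, which is proved here as well.

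## 1. Introduction

This paper gives an elementary proof of the main theorem of Stone [10, Theorem 3.1]. That theorem concerns a separable effectiveness functional on a nonatomic measure space, subject to one increasing cost constraint. Under finiteness and regularity conditions, it says that an incrementally optimal sequence of allocations is totally optimal.

The question comes from the search for a stationary object. A searcher spends a first budget as well as possible, finds nothing, and is granted a second budget. Effort already spent cannot be moved. Can he still do as well as if he had known the combined budget from the start? Koopman [4] observed that he can when the detection law is exponential. Stone [8] treated general detection laws with cost equal to effort; see also [9, §3.3]. In [10] he allowed any real-valued increasing cost density, and showed by examples that the conclusion can fail if the cost density is not increasing or if there are two constraints.

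The proof in [10] rests on Corollary 5.2 of Wagner and Stone [11]. By that result, under the hypotheses of the theorem, an optimal allocation maximizes $e(x,y)-\lambda c(x,y)$ over $y$ at almost every $x$, for a single number $\lambda$. The route to this necessity result passes through a Lyapunov-type convexity theorem, a supporting hyperplane, and a measurable selection theorem. Stone applies it at consecutive stages, compares the two multipliers, and concludes with the sufficiency of the multiplier rule. We know of no earlier proof of his theorem that avoids this rule.

Our argument is as follows. Let $p$ be optimal and let $h$ be any allocation costing at least as much. We interchange $p$ and $h$ on a set which includes all points where $h<p$ and on which the two have the same total cost. Neither cost changes, and neither does the sum of the two effectiveness values. Since $p$ cannot gain, $h$ cannot lose, and the altered $h$ lies above $p$. Thus nothing is lost by requiring an allocation to lie above $p$. This is Lemma 3.2, and Theorem 3.3 follows by induction. Theorem 3.3 contains both the ordinary and the strong form of Stone's theorem, without its topological, Borel, and interiority hypotheses. The existence of optimal allocations, a separate question studied in [10, §4], is not considered here.

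Exchange arguments of this general kind are known in other settings. Quah [5] compares solutions of finite-dimensional constrained problems by replacing a pair of points with another feasible pair having the same sum, using concavity and supermodularity. For set functions on a finite set, exchange inequalities appear in Dress and Terhalle [2], Gul and Stacchetti [3], and Segal-Halevi, Hassidim, and Aumann [6]. Lemma 4.1 of [6], on nested maximizers of different cardinalities, is a discrete counterpart of our Lemma 3.2. Piecing functions together along a measurable set is a standard device in convexity theorems such as Blackwell's [1], and Lemma 3.1 is a form of a classical theorem of Sierpiński [7]. Our contribution is the observation that one exchange, balancing the cost alone, proves Stone's theorem.

## 2. Preliminary definitions and assumptions

Let $\mu$ be a measure on a $\sigma$-algebra of subsets of a set $X$, completed if necessary. We call $\mu$ *nonatomic* if every measurable $A$ with $0<\mu(A)<\infty$ has a measurable subset $B$ with $0<\mu(B)<\mu(A)$. Pointwise relations between functions on $X$ are required to hold only almost everywhere. A measurable function is *summable* if its absolute value has finite integral. Its integral *exists*, possibly as $\pm\infty$, if its positive part or its negative part is summable.

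For each $x\in X$, let $Y(x)$ be a set of extended real numbers, and let $e(x,\cdot)$ and $c(x,\cdot)$ be real-valued functions on $Y(x)$. The word *increasing* means nondecreasing. Let $\Phi$ be the set of functions $q$ on $X$, called *allocations*, such that $q(x)\in Y(x)$, the functions $e(\cdot,q(\cdot))$ and $c(\cdot,q(\cdot))$ are measurable, and the integrals

$$E(q)=\int_X e(x,q(x))\,\mu(dx),\qquad C(q)=\int_X c(x,q(x))\,\mu(dx)$$

exist. As in [10], $q$ itself need not be measurable.

An allocation $p$ is *optimal* if

$$E(h)\le E(p)\quad\text{for all } h\in\Phi \text{ with } C(h)=C(p), \tag{2.1}$$

and *strongly optimal* if

$$E(h)\le E(p)\quad\text{for all } h\in\Phi \text{ with } C(h)\le C(p). \tag{2.2}$$

In particular, a strongly optimal allocation is optimal.

## 3. Incremental optimization

Let $q_1\le q_2\le\cdots$ be allocations. In the terminology of [10], the sequence is *incrementally optimal* if $q_1$ is optimal and, for $i\ge2$,

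$$E(q_i)=\max\{E(h): h\in\Phi,\ h\ge q_{i-1},\ C(h)=C(q_i)\}. \tag{3.1}$$

It is *strong incrementally optimal* if $q_1$ is strongly optimal and, for $i\ge2$,

$$E(q_i)=\max\{E(h): h\in\Phi,\ h\ge q_{i-1},\ C(q_{i-1})\le C(h)\le C(q_i)\}. \tag{3.2}$$

(In [10] the conditions on $q_1$ are written as the case $i=1$, with $q_0=-\infty$ and $C(q_0)=-\infty$.) The sequence is *totally optimal* if every $q_i$ is optimal, and *strong totally optimal* if every $q_i$ is strongly optimal.

The first lemma is the intermediate value theorem of Sierpiński [7], stated for an indefinite integral. We include the standard exhaustion proof.

**LEMMA 3.1.** *Let $\mu$ be nonatomic, and let $f$ be positive and summable on a measurable set $P$. If $0\le t\le\int_P f\,d\mu$, then $\int_S f\,d\mu=t$ for some measurable $S\subset P$.*

*Proof.* Write $\nu(A)=\int_A f\,d\mu$ for measurable $A\subset P$. If $\nu(A)>0$, then for some $\varepsilon>0$ the set $A\cap\{f>\varepsilon\}$ has finite positive $\mu$ measure, so it splits into two sets of positive $\mu$ measure. One of these has $\nu$ measure in $(0,\nu(A)/2]$. Repeating this, we see that $A$ has subsets of arbitrarily small positive $\nu$ measure.

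Choose disjoint sets $D_1,D_2,\dots$ as follows. At step $n$, call a measurable $D\subset P$ *available* if it is disjoint from $D_1,\dots,D_{n-1}$ and $\nu(D)+\sum_{j<n}\nu(D_j)\le t$. The empty set is available. Take an available $D_n$ such that $\nu(D_n)\ge\nu(D)/2$ for every available $D$.

Let $S=\bigcup_n D_n$. Then $\nu(S)\le t$ and $\nu(D_n)\to0$. If $\nu(S)<t$, then $\nu(P-S)>0$, so $P-S$ contains a set $D$ with $0<\nu(D)\le t-\nu(S)$. This set is available at every step, which contradicts $\nu(D_n)\to0$. Hence $\nu(S)=t$. ∎

The second lemma is the exchange.

**LEMMA 3.2.** *Let $\mu$ be nonatomic and let $c(x,\cdot)$ be increasing for $x\in X$. Let $p$ be optimal with $E(p)$ finite, and let $h\in\Phi$ satisfy $-\infty<C(p)\le C(h)<\infty$. Then there is an $h'\in\Phi$ such that*

$$h'\ge p,\qquad C(h')=C(h),\qquad E(h')\ge E(h).$$

*Proof.* The function $f(x)=c(x,h(x))-c(x,p(x))$ is summable, and

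$$0\le C(h)-C(p)=\int_X f\,d\mu\le\int_{\{f>0\}}f\,d\mu.$$

By Lemma 3.1, there is a measurable $S\subset\{f>0\}$ with $\int_S f\,d\mu=C(h)-C(p)$. Define

$$h'=\begin{cases}h&\text{on } S,\\ p&\text{on } X-S,\end{cases}\qquad\qquad p'=\begin{cases}p&\text{on } S,\\ h&\text{on } X-S.\end{cases} \tag{3.3}$$

Both belong to $\Phi$, because $S$ is measurable, the integrands for $p$ are summable, and the integrals for $h$ exist. Since $c(x,\cdot)$ is increasing, $f(x)>0$ forces $h(x)>p(x)$. Thus $h'\ge p$. By the choice of $S$,

$$C(h')=C(p)+\int_S f\,d\mu=C(h),\qquad C(p')=C(h)-\int_S f\,d\mu=C(p).$$

The optimality of $p$ now gives $E(p')\le E(p)$. At each point, $p'$ and $h'$ take the same two values as $p$ and $h$, so

$$E(p)+E(h)=E(p')+E(h')\le E(p)+E(h'). \tag{3.4}$$

No expression $\infty-\infty$ occurs here, since $E(p')$ or $E(h')$ can be infinite only if it equals $E(h)$. Cancelling the finite number $E(p)$ gives $E(h)\le E(h')$. ∎

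**THEOREM 3.3.** *Let $\mu$ be nonatomic, let $e$ and $c$ be real-valued, and let $c(x,\cdot)$ be increasing for $x\in X$. Then every (strong) incrementally optimal sequence $(q_1,q_2,\dots)$ for which all $E(q_i)$ and $C(q_i)$ are finite is (strong) totally optimal.*

*Proof.* By definition, $q_1$ is optimal (strongly optimal). Let $i\ge2$ and assume the same of $p=q_{i-1}$. Since $p\le q_i$, we have $C(p)\le C(q_i)$.

In the ordinary case, let $h\in\Phi$ have $C(h)=C(q_i)$. The allocation $h'$ of Lemma 3.2 satisfies the constraints in (3.1), so $E(h)\le E(h')\le E(q_i)$. Thus $q_i$ is optimal.

In the strong case, let $h\in\Phi$ have $C(h)\le C(q_i)$. If $C(h)\ge C(p)$, then the allocation $h'$ of Lemma 3.2 satisfies the constraints in (3.2), and again $E(h)\le E(h')\le E(q_i)$. If $C(h)<C(p)$, then $E(h)\le E(p)\le E(q_i)$, because $p$ is strongly optimal and itself satisfies the constraints in (3.2). Thus $q_i$ is strongly optimal, and the induction is complete. ∎

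Theorem 3.1 of [10] is the special case in which, in addition, $X$ is a Borel subset of a complete separable metric space, $\mu$ is Borel regular and semifinite, $e$, $c$, and their domain are Borel, and each $C(q_i)$ is an interior point of the range of $C$ in the real line. Here *semifinite* means that every measurable set of positive measure contains one of finite positive measure. This completes the proof of Stone's theorem. The remaining items concern the scope of the argument.

*Remark 3.4.* If $\mu$ is semifinite, as it is throughout [10], the costs in Lemma 3.2 and Theorem 3.3 need not be finite. Only the lemma requires a change. If $C(h)=C(p)$, take $h'=p$. Suppose then that $C(p)<C(h)$ and that at least one of them is infinite. The negative part of $f$ has a finite integral $a$, and the positive part has infinite integral.

The finite values of $\int_P f\,d\mu$, for measurable $P\subset\{f>0\}$, are unbounded. Otherwise their supremum would be attained on the union $Q$ of a maximizing sequence. The set $\{f>0\}-Q$ would then contain a set of finite positive measure on which $f$ is bounded, and adding that set to $Q$ would exceed the supremum.

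Lemma 3.1 therefore gives $B\subset\{f>0\}$ with $\int_B f\,d\mu=a$. Use $S=\{f>0\}-B$ in (3.3). The cost densities of $p'$ and $h'$ differ from those of $p$ and $h$ by $\pm f\,1_{X-S}$, which is summable with integral zero. Hence $C(p')$ and $C(h')$ exist and equal $C(p)$ and $C(h)$. The rest of the proof is unchanged.

*Example 3.5.* Theorem 3.3 applies to sequences for which the multiplier rule is false. Let $X=Y(x)=[0,1]$ with Lebesgue measure, $e(x,y)=\sqrt y$, and $c(x,y)=y$. By the Schwarz inequality, the constant allocations $q_i=1-1/i$ form an incrementally optimal sequence, and they have finite cost and effectiveness. However, there is no real $\lambda$ for which $q_1(x)=0$ maximizes $\sqrt y-\lambda y$ over $[0,1]$.

*Example 3.6.* The counterexample with two constraints in [10, Example 3.3] shows where the proof needs a single constraint. For the allocations $q_1$ and $h$ given there, $C(h)-C(q_1)=(4,2)$, and $h>q_1$ exactly on $(\tfrac7{48},1]$ and $(2,3]$. The difference of the cost densities is $(4,2)$ on the first interval and $(1,\tfrac98)$ on the second. A set $S$ as in (3.3) would have to meet these intervals in sets of measures $a$ and $b$ with

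$$a\,(4,2)+b\,(1,\tfrac98)=(4,2).$$

This forces $a=1$, whereas the first interval has length $\tfrac{41}{48}$. Thus it is the choice of $S$ that fails for a vector-valued cost.

## REFERENCES

[1] D. Blackwell, *The range of certain vector integrals*, Proc. Amer. Math. Soc., 2 (1951), pp. 390–395.

[2] A. W. M. Dress and W. Terhalle, *Well-layered maps: A class of greedily optimizable set functions*, Appl. Math. Lett., 8 (1995), pp. 77–80.

[3] F. Gul and E. Stacchetti, *Walrasian equilibrium with gross substitutes*, J. Econom. Theory, 87 (1999), pp. 95–124.

[4] B. O. Koopman, *The theory of search. III: The optimum distribution of searching effort*, Operations Res., 5 (1957), pp. 613–626.

[5] J. K.-H. Quah, *The comparative statics of constrained optimization problems*, Econometrica, 75 (2007), pp. 401–431.

[6] E. Segal-Halevi, A. Hassidim and Y. Aumann, *Demand-flow of agents with gross-substitute valuations*, arXiv:1607.01989, 2016.

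[7] W. Sierpiński, *Sur les fonctions d'ensemble additives et continues*, Fund. Math., 3 (1922), pp. 240–246.

[8] L. D. Stone, *Total optimality of incrementally optimal allocations*, Naval Res. Logist. Quart., 20 (1973), pp. 419–430.

[9] L. D. Stone, *Theory of Optimal Search*, Academic Press, New York, 1975.

[10] L. D. Stone, *Incremental and total optimization of separable functionals with constraints*, SIAM J. Control Optim., 14 (1976), no. 5.

[11] D. H. Wagner and L. D. Stone, *Necessity and existence results on constrained optimization of separable functionals by a multiplier rule*, SIAM J. Control, 12 (1974), pp. 356–372.
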